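# The Price of Approximate Input Inference in Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Input Inference for Control (i2c) infers a posterior over trajectories and obtains a feedback controller from its state-action marginals. We determine how much control performance can be lost when this inference is approximate. The setting is finite-horizon linear quadratic Gaussian control, scaled so that the optimal cost is at most one. A deterministic algorithm sees the dynamics only through $k$ E-steps, for which it chooses the cost scale and the input priors. Each E-step reports the marginals of a worst-case distribution within a small KL divergence $\delta$ of the trajectory posterior.

For zero-mean, state-independent Gaussian priors, the best guarantee on the excess cost is of order $k\,\delta^{2k/(2k+1)}$ when $k\le\log(1/\delta)$, and of order $\delta\log(1/\delta)$ for every larger $k$. The constants are absolute, and the upper bound holds for every horizon and dimension. In particular, one E-step gives $\delta^{2/3}$, and the posterior conditional attains this rate. For each fixed $k$, priors with offsets and linear feedback do not improve the exponent over plants of unrestricted dimension. If the E-step also reports covariances across time, a single E-step achieves order $\delta$.

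## 1 Introduction

Control-as-inference replaces the optimization of a controller by the computation of a posterior. In the i2c formulation of Watson, Abdulsamad and Peters [1], the cost becomes a Gaussian observation whose precision has a free scale $\alpha$. An E-step infers the state-action marginals, an M-step revises $\alpha$ and the input priors, and the controller is the conditional distribution of the input given the state. For deterministic linear systems and broad priors, this recovers the Linear Quadratic Regulator (LQR).

One attraction of the formulation is that the E-step can be handed to any approximate inference method. The paper [1] closes by asking how the accuracy of that method, its computational cost and the quality of the controller trade against each other. Later work compares inference methods empirically [3]. We are not aware of a matching guarantee and lower bound, even for linear systems.

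It is natural to expect that a KL error of $\delta$ costs $O(\delta)$, since both the divergence and the excess cost are locally quadratic in the feedback gains. Process noise makes this false. The posterior treats the noise as partly under its control, so its gains are risk-seeking, with a bias that vanishes as $\alpha\to0$ [2]. In the same limit the posterior over inputs becomes broad, and a large error in the gains fits inside a small divergence. This work shows how far this conflict can be resolved by tuning the scale, tuning the priors and iterating.

For linear quadratic Gaussian (LQG) problems with worst-case inference errors, we contribute the following.

A **lower bound for every deterministic M-step and every way of forming a controller from the marginals**. With $k$ adaptively chosen scales and linear Gaussian input priors, the excess cost can be of order $\delta^{2k/(2k+1)}$. With zero-mean, state-independent priors, no number of iterations improves on $\delta\log(1/\delta)$.

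A **matching upper bound** that needs no assumption on stability, controllability, dimension or horizon. For each fixed $k$ it is attained by an explicit linear combination of $k$ posterior gains.

An **identification of the cause**. The loss beyond order $\delta$ comes from discarding the posterior's correlations across time.

## 2 Control from Approximate Marginals

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We assume $0<\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$.

### 2.1 The Linear Gaussian Setting

A *plant* is a system
$$x_0=w_0,\qquad x_{t+1}=A_tx_t+B_tu_t+w_{t+1},\qquad t=0,\dots,T-1,$$
with independent noise $w_t\sim\mathcal N(0,W_t)$ and $W_t\succ0$. Dimensions may vary with $t$. The cost is
$$\mathcal C=\sum_{t=0}^{T}x_t^\top Q_tx_t+\sum_{t=0}^{T-1}u_t^\top R_tu_t,\qquad Q_t\succeq0,\quad R_t\succ0 .$$
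We write $J$ for the expected cost of a causal controller, $J^*$ for its minimum and $K^*=(K^*_t)$ for the LQR gains. A plant is *normalized* if $J^*\le1$. Any known upper bound on $J^*$ can be scaled to one, so all results are relative to such a bound.

**Expectation Step.** A query consists of a scale $\alpha>0$ and input priors
$$\rho_t(u\mid x)\propto\exp\!\big(-\tfrac12(u-L_tx-l_t)^\top\Lambda_t(u-L_tx-l_t)\big),\qquad\Lambda_t\succeq0 .$$
The priors are *centred* if all $L_t$ and $l_t$ vanish, and *flat* if all $\Lambda_t$ vanish as well. The query defines the Gaussian posterior
$$p\ \propto\ p(x_0)\prod_{t<T}p(x_{t+1}\mid x_t,u_t)\,\rho_t(u_t\mid x_t)\cdot e^{-\alpha\mathcal C/2}.\tag{1}$$

A *$\delta$-accurate E-step* selects any trajectory distribution $q$ with $D_{\rm KL}(q\,\|\,p)\le\delta$. It reports the mean and covariance, under $q$, of each pair $(x_t,u_t)$ and of $x_T$. Thus $\delta$ bounds the usual gap between the log-likelihood and the variational objective of EM.

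**Maximisation Step.** An algorithm knows $T$, the dimensions, the cost weights and $\delta$. It learns about the dynamics only from E-steps. Each query may be any deterministic function of the earlier reports, and after $k$ reports the algorithm outputs any causal controller.

The M-step of [1] re-estimates $\alpha$ from the marginals and takes the input marginals as its next priors. Its priors are therefore centred as long as the initial priors and the reports have zero mean. The closed-loop updates in [2, 3] use $L_t\ne0$.

**Linear Gaussian Controller.** The conditional of a reported marginal has the gain
$$\hat K_t=\operatorname{Cov}_q(u_t,x_t)\operatorname{Cov}_q(x_t)^{-1}.\tag{2}$$
The controller is defined as this conditional in [1] and computed by (2) in [2, 3]. The closed-form message expressions in [1] also read $A_t$ and $B_t$ directly. We exclude such access, since an algorithm with it can solve the Riccati equation and ignore the inference.

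**Figure of Merit.** Let $\mathcal E(k,\delta)$ be the infimum, over algorithms with $k$ E-steps and centred priors, of the worst-case value of $J-J^*$. The worst case is over all normalized problems and all $\delta$-accurate reports. Let $\mathcal E_{\rm fb}(k,\delta)$ be the same quantity when offsets and feedback are allowed in the priors.

### 2.2 Extrapolating the Scale

A scalar example illustrates the conflict. Take $x_1=x_0+u_0+w_1$ with unit noise variances and $\mathcal C=u_0^2+x_1^2$. Under a flat prior the exact posterior gain is $-1/(2+\alpha)$, while the optimal gain is $-1/2$. For small $\alpha$, the conditional variance of $u_0$ is about $1/(2\alpha)$, so the gain can move by about $\sqrt{\delta/\alpha}$ within divergence $\delta$. Bias and inference error balance at $\alpha\approx\delta^{1/3}$, where the excess cost is of order $\delta^{2/3}$.

Several E-steps allow the bias to be extrapolated away. For a range $\theta>0$, define scales and weights
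$$\alpha_i=\theta\sin^2\frac{(2i-1)\pi}{4k-2},\qquad \lambda_i=\prod_{j\ne i}\frac{\alpha_j}{\alpha_j-\alpha_i},\qquad i=1,\dots,k.\tag{3}$$

> **Algorithm 1: Extrapolated input inference**
>
> 1. Set $\theta=\delta^{1/(2k+1)}$ and compute (3).
> 2. For $i=1,\dots,k$, run an E-step at scale $\alpha_i$ with flat priors, and form the gains $\hat K^{(i)}$ by (2).
> 3. Return the controller $u_t=\sum_i\lambda_i\hat K^{(i)}_tx_t$.

For $k=1$ this uses the ordinary conditional gain at $\alpha=\delta^{1/3}$.

## 3 Results

Write
$$\ell=\min\{k,\lceil\log(1/\delta)\rceil\},\qquad r(k,\delta)=\ell\,\delta^{2\ell/(2\ell+1)} .$$
The upper bounds are derived in Appendix B and the lower bounds in Appendix C.

### 3.1 The trade-off between accuracy, iterations and cost

**Theorem 1.** *For all $k\ge1$ and $0<\delta\le\delta_0$,*
$$c\,r(k,\delta)\ \le\ \mathcal E(k,\delta)\ \le\ C\,r(k,\delta).$$
*The lower bound holds already for horizon one, a scalar input and state dimension at most $2\ell+2$. Algorithm 1, run with $\ell$ E-steps, has excess cost at most $C\ell\,r(k,\delta)$ on every normalized plant.*

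Successive E-steps therefore give the exponents $2/3,\ 4/5,\ 6/7,\dots$, and the improvement stops at $\delta\log(1/\delta)$. To guarantee excess cost $\varepsilon$ from a single E-step, accuracy of order $\varepsilon^{3/2}$ is necessary and sufficient.

Algorithm 1 has the optimal order for each fixed $k$. To remove its extra factor $\ell$, we select a normalized plant consistent with all the reports and return the LQR gains of that plant. We make no claim that this selection is computationally efficient.

### 3.2 Priors with offsets and feedback

**Theorem 2.** *For all $k\ge1$ and $0<\delta\le\delta_0$,*
$$c\,k^{-2}\,r(k,\delta)\ \le\ \mathcal E_{\rm fb}(k,\delta)\ \le\ C\,r(k,\delta).$$
*The lower bound holds for horizon one, $k+1$ inputs and state dimension $O(k^3)$.*

Closed-loop priors thus leave the exponent unchanged for each fixed $k$. The theorem does not determine the dependence on $k$ for these priors.

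### 3.3 Covariances across time

**Theorem 3.** *Suppose that each $\delta$-accurate E-step reports the mean and covariance of the whole trajectory. Then one E-step, with $\alpha=1$ and flat priors, suffices for excess cost $C\delta$ on every normalized plant. With centred priors, no deterministic algorithm guarantees less than $\delta/32$, whatever the number of E-steps.*

| E-step report | Priors | Number of E-steps | Order of the best guarantee |
|---|---|---|---|
| marginals | centred or general | $1$ | $\delta^{2/3}$ |
| marginals | centred or general | fixed $k$ | $\delta^{2k/(2k+1)}$ |
| marginals | centred | $k\ge\log(1/\delta)$ | $\delta\log(1/\delta)$ |
| whole trajectory | centred | any $k\ge1$ | $\delta$ |

*Table 1: Worst-case excess cost on normalized LQG problems. Every row has matching upper and lower bounds.*

## 4 Related Work

Gaussian message passing for trajectory optimization was developed by Toussaint [4], and the iteration of posterior policies by Rawlik, Toussaint and Vijayakumar [5]. The closest works are i2c [1] and its extensions [2, 3]. The extensions relate the posterior to Jacobson's risk-seeking controller [6], and [2] observes that risk neutrality is the limit $\alpha\to0$. We quantify what approaching that limit costs when inference is inexact. Levine [7] describes how to remove the optimism by restricting $q$ to obey the true dynamics. That is a structural requirement on $q$, whereas our bounds concern what accuracy alone can guarantee.

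Mania, Tu and Recht [8] and Simchowitz and Foster [9] show that the excess cost of LQR is quadratic in the error of the model parameters, with constants that depend on the system. Theorem 3 is a counterpart for errors in the posterior, with absolute constants. Theorem 1 shows that the analogous rate fails for marginals. Recently, Liu [10] showed that estimating the exact-inference posterior from sampled transitions can take exponentially many samples. Ito, Honda and Wasa [11] found a conflict between stability and sample efficiency in path integral control. These concern different errors from the one studied here.

Our tools have well-known sources. The operator form of the LQG cost is standard [12]. Richardson extrapolation has been used to remove regularization bias [13] and hardware noise [14]. Chebyshev points for noisy extrapolation go back to Hoel and Levine [15], and their use for analytic functions is studied in [16]. Selecting a consistent model, and proving lower bounds with a symmetric pair of instances, are methods of optimal recovery [17]. Hiding a direction from an adaptive algorithm is the resisting-oracle method [18]. The contributions here are the estimates for posterior gains that are uniform over plants, the family of plants that the marginals cannot distinguish, and the resulting sharp rates.

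## 5 Conclusion

For LQG control from state-action marginals with centred priors, we have determined the worst-case trade-off between inference error, number of E-steps and excess cost, up to absolute constants. The posterior conditional is an order-optimal use of one E-step. Further E-steps help when they are placed at different scales and combined, and keeping covariances across time helps more than any number of them.

The lower bounds treat inference errors as adversarial and algorithms as deterministic. They allow the hyperparameters of [1], namely the scale and the input priors, but no other changes to the cost or the model. Random errors, nonlinear plants and the exact dependence on $k$ for feedback priors remain open.

## A The Posterior in Regulator Coordinates

Fix a normalized plant. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

### A.1 Cost and robustness

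Let $P_t$ be the Riccati matrices and $H_t=R_t+B_t^\top P_{t+1}B_t$. Let $\xi_t$ be $w_t$ whitened by the lower Cholesky factor of $W_t$, and set
$$v_t=H_t^{1/2}(u_t-K_t^*x_t).$$
The stacked vectors $(\xi,v)$ are linear coordinates on trajectories, and $x_t$ depends only on $(\xi_{\le t},v_{<t})$.

If $\xi_{>t}=0$, completing squares shows that the cost from time $t$ onward is $x_t^\top P_tx_t+|v_{\ge t}|^2$. Hence $\mathcal C=|v|^2$ when $\xi=0$, and $\mathcal C$ has no cross term between $v_t$ and $\xi_{\le t}$. Therefore
$$\mathcal C=|v|^2+2v^\top X\xi+\xi^\top S\xi,\qquad X_{ts}=0\ \text{ for }s\le t.\tag{4}$$
Under a causal controller, $v_t$ is independent of $\xi_{>t}$. It follows that
$$J^*=\operatorname{tr}S\le1,\qquad J-J^*=\mathbb E|v|^2.\tag{5}$$
Since $\mathcal C\ge0$, the matrix $S^\circ=S-X^\top X$ is positive semidefinite. Thus $0\preceq S^\circ\preceq S\preceq I$ and $\|X\|_F\le1$.

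Define matrices $Z_t,\Phi_t,\Gamma_t$ by
$$x_t=Z_t\binom{\xi}{v}=\Phi_t\xi+\Gamma_t(v+X\xi),$$
and put $G_t=\Phi_t\Phi_t^\top+\Gamma_t\Gamma_t^\top$. Because $W_t\succ0$, the matrix $Z_t$ has full row rank and $G_t\succ0$. For a sequence of gains $\Delta=(\Delta_t)$, define
$$\|\Delta\|^2=\sum_t\|H_t^{1/2}\Delta_tG_t^{1/2}\|_F^2 .$$
The map $(\xi,v)\mapsto(\xi,v+X\xi)$ and its inverse have operator norm at most 2. Replacing $G_t^{1/2}$ by $Z_t$ therefore changes $\|\Delta\|$ by at most a factor of 2.

**Lemma 1.** *If $\|\Delta\|\le1/4$, then $J(K^*+\Delta)-J^*\le16\|\Delta\|^2$.*

*Proof.* In closed loop, $v_t=H_t^{1/2}\Delta_tx_t$. Stacking these equations gives $v=E_1\xi+E_2v$, where $\|[E_1\ E_2]\|_F\le2\|\Delta\|\le1/2$. By (5), the excess cost is $\|(I-E_2)^{-1}E_1\|_F^2\le16\|\Delta\|^2$. ∎

### A.2 Exact posterior moments

Under flat priors and scale $\alpha$, let $\Sigma_t(\alpha)$ be the posterior covariance of $x_t$. Write the posterior conditional of $u_t$ given $x_t$ as $\mathcal N(K_t(\alpha)x_t,V_t(\alpha))$. Let $X_t$ be block row $t$ of $X$, restricted to the columns $\xi_{>t}$, so that $\sum_t\|X_t\|_F^2\le1$.

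**Lemma 2.** *There are matrices $M_t\succeq0$ and $N_t$, independent of $\alpha$, with $\operatorname{tr}M_t\le1$ and $\|N_t\|_{\rm op}\le2$, such that*
$$H_t^{1/2}\big(K_t(\alpha)-K_t^*\big)Z_t=\alpha X_t(I+\alpha M_t)^{-1}N_t .\tag{6}$$
*Moreover,*
$$\alpha^{-1}H_t^{-1}\preceq V_t(\alpha)\preceq(1+\alpha)\alpha^{-1}H_t^{-1},\tag{7}$$
$$\Sigma_t(\alpha)=\Phi_t(I+\alpha S^\circ)^{-1}\Phi_t^\top+\alpha^{-1}\Gamma_t\Gamma_t^\top\ \succeq\ G_t/(1+\alpha).\tag{8}$$

*Proof.* By (4), the posterior density is proportional to
$$\exp\big(-\tfrac12\xi^\top(I+\alpha S^\circ)\xi-\tfrac\alpha2|v+X\xi|^2\big).$$
So $\xi$ and $v+X\xi$ are independent, with covariances $(I+\alpha S^\circ)^{-1}$ and $\alpha^{-1}I$. This gives (8).

Now condition on the past $(\xi_{\le t},v_{<t})$. Restrict $X$ to the columns $\xi_{>t}$, and split its rows into $X_-$ for times before $t$ and $X_+$ for times from $t$ onward. Set
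$$M_t=S_{>t,>t}-X_+^\top X_+,\qquad N_t\binom\xi v=S_{>t,\le t}\,\xi_{\le t}+X_-^\top v_{<t}.$$
The stated bounds on $M_t$ and $N_t$ follow from $X^\top X\preceq S$ and $\operatorname{tr}S\le1$. Up to terms that depend only on the past,
$$\mathcal C=|v_{\ge t}+X_+\xi_{>t}|^2+\xi_{>t}^\top M_t\xi_{>t}+2\xi_{>t}^\top N_t\binom\xi v .$$

Conditionally, $\xi_{>t}$ therefore has covariance $(I+\alpha M_t)^{-1}$ and mean $-\alpha(I+\alpha M_t)^{-1}N_t\binom\xi v$. Also, $v_t$ equals $-X_t\xi_{>t}$ plus independent noise of covariance $\alpha^{-1}I$. By the factorization (1), the law of $u_t$ given the past depends only on $x_t$. The conditional mean of $v_t$ now gives (6). Its conditional covariance is $\alpha^{-1}I+X_t(I+\alpha M_t)^{-1}X_t^\top$, which gives (7). ∎

### A.3 Approximate posterior moments

Let $D_{\rm KL}(q\,\|\,p)\le\delta$, where $p$ is the flat-prior posterior at scale $\alpha$. We may take $q$ to be Gaussian. Indeed, $\log p$ is quadratic and the Gaussian maximizes entropy for given moments, so matching moments does not increase the divergence.

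**Lemma 3.** *The eigenvalues $\nu_j$ of $\operatorname{Cov}_p^{-1}\operatorname{Cov}_q$ satisfy $\sum_j(\nu_j-1)^2\le16\delta$. The gains (2) satisfy*
$$\sum_t\big\|V_t(\alpha)^{-1/2}\big(\hat K_t-K_t(\alpha)\big)\operatorname{Cov}_q(x_t)^{1/2}\big\|_F^2\le2\delta,\tag{9}$$
$$\|\hat K-K(\alpha)\|\le C(1+\alpha)\sqrt{\delta/\alpha}.\tag{10}$$

*Proof.* The Gaussian KL formula gives $\sum_j(\nu_j-1-\log\nu_j)\le2\delta$. For small $\delta$, all $\nu_j$ lie in $[1/2,2]$, where $\nu-1-\log\nu\ge(\nu-1)^2/8$. This proves the first claim.

The chain rule, the Markov property of $p$ and convexity of the divergence give
$$\sum_t\mathbb E_q\,D_{\rm KL}\big(q(u_t\mid x_t)\,\|\,p(u_t\mid x_t)\big)\le\delta .$$
Keeping only the contribution of the conditional means yields (9).

The first claim gives $\operatorname{Cov}_q(x_t)\succeq\Sigma_t(\alpha)/2$. By (7) and (8),
$$H_t\preceq(1+\alpha)\alpha^{-1}V_t(\alpha)^{-1},\qquad G_t\preceq(1+\alpha)\Sigma_t(\alpha).$$
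Combining these with (9) proves (10). ∎

## B Derivation of the Upper Bounds

We use only $\ell$ E-steps, so in Sections B.1–B.3 assume $k=\ell$. Then $k^2\delta^{2k/(2k+1)}\le\lceil\log(1/\delta)\rceil^2\delta^{2/3}$, which is as small as required when $\delta\le\delta_0$. All priors are flat, so the bounds apply to both $\mathcal E$ and $\mathcal E_{\rm fb}$.

### B.1 Extrapolation weights

Let $\mathcal D_j$ be the polynomial of degree $j$ defined by
$$\mathcal D_j(\sin^2\varphi)=\frac{\sin((2j+1)\varphi)}{(2j+1)\sin\varphi},\qquad\mathcal D_j(0)=1.\tag{11}$$
The $\lambda_i$ in (3) are the Lagrange weights for evaluation at zero. They sum to one, and $\lambda_i$ has sign $(-1)^{i-1}$. At the nodes,
$$\mathcal D_{k-1}(\alpha_i/\theta)=\frac{(-1)^{i-1}}{2k-1}\sqrt{\theta/\alpha_i}.$$
Interpolation is exact for this polynomial, so
$$\sum_i|\lambda_i|\,\alpha_i^{-1/2}=(2k-1)\,\theta^{-1/2}.\tag{12}$$
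For a smooth function $h$ with values in a Euclidean space, the Lagrange remainder applied to each unit linear functional gives
$$\Big\|h(0)-\sum_i\lambda_ih(\alpha_i)\Big\|\le\theta^k\sup_{0\le\alpha\le\theta}\frac{\|h^{(k)}(\alpha)\|}{k!}.\tag{13}$$

### B.2 Algorithm 1

For $0\le\mu\le1$, the function $h(\alpha)=\alpha/(1+\alpha\mu)$ has $h(0)=0$ and $|h^{(k)}|/k!\le1$ on $[0,\infty)$. Applying (13) to each eigenvalue of $M_t$ gives
$$\Big\|\sum_i\lambda_i\alpha_i(I+\alpha_iM_t)^{-1}\Big\|_{\rm op}\le\theta^k .$$
By (6), $\|\sum_i\lambda_iK(\alpha_i)-K^*\|\le4\theta^k$. Since $\theta=\delta^{1/(2k+1)}\le1$, equations (10) and (12) give
$$\Big\|\sum_i\lambda_i\hat K^{(i)}-K^*\Big\|\le4\theta^k+Ck\sqrt{\delta/\theta}\le Ck\,\delta^{k/(2k+1)} .$$
Lemma 1 bounds the excess cost by $Ck^2\delta^{2k/(2k+1)}$. This proves the claim about Algorithm 1, and the upper bound of Theorem 1 for $k=1$.

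### B.3 Selecting a consistent plant

Let $k\ge2$ and $\eta=10\sqrt\delta$. Query the scales (3) for a range $\theta\in[\eta,k]$ to be fixed below. Select any normalized plant for which all the reports are $\delta$-accurate. One exists, since the true plant qualifies. Mark its quantities with a bar, and output $\bar K^*$. We must bound $D=K^*-\bar K^*$ in the norm of the true plant.

**Agreement at the queried scales.** By Lemma 3, each reported covariance is within a factor $1\pm4\sqrt\delta$ of the exact one for either plant, in the semidefinite order. Such bounds pass to diagonal blocks and Schur complements. Hence $\Sigma_t(\alpha_i)$ and $V_t(\alpha_i)$ are within a factor $1\pm\eta$ of their barred versions.

We may therefore replace $\bar V_t$ by $V_t$ in the selected plant's inequality (9), losing only a constant. The proof of (10) then applies to both plants in the true norm, and
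$$\|K(\alpha_i)-\bar K(\alpha_i)\|\le C(1+\alpha_i)\sqrt{\delta/\alpha_i}.\tag{14}$$

**Comparison of the norms.** Applying (7) at $\alpha_k=\theta$ gives $H_t\preceq2(1+\theta)\bar H_t$.

Put $\Omega_t(\alpha)=\alpha\Sigma_t(\alpha)$. For $\alpha\le\theta$, equation (8) gives $\Gamma_t\Gamma_t^\top\preceq\Omega_t(\alpha)\preceq(1+\theta)G_t$. It also gives
$$\Omega_t(\theta)-\Omega_t(\alpha_1)=(\theta-\alpha_1)\,\Phi_t(I+\theta S^\circ)^{-1}(I+\alpha_1S^\circ)^{-1}\Phi_t^\top .$$
The same statements hold with bars. Since $\alpha_1\le\theta/4$ and $\eta\le\theta$,
$$\frac{3\theta}{4(1+\theta)^2}\Phi_t\Phi_t^\top\preceq(1+\eta)\bar\Omega_t(\theta)-(1-\eta)\bar\Omega_t(\alpha_1)\preceq\theta\bar G_t+2\eta(1+\theta)\bar G_t\preceq3\theta(1+\theta)\bar G_t .$$
In addition, $\Gamma_t\Gamma_t^\top\preceq\Omega_t(\theta)\preceq2(1+\theta)\bar G_t$. Thus $G_t\preceq6(1+\theta)^3\bar G_t$. The norm of the true plant is consequently at most $4(1+\theta)^2$ times that of the selected plant.

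**Removing the poles.** Formula (6) extends $K_t$ and $\bar K_t$ to rational functions of a complex variable $z$. Define $h=(h_t)$ by
$$h_t(z)=e^{-3z}\det(I+zM_t)\det(I+z\bar M_t)\,\big(K_t(z)-\bar K_t(z)\big).$$
Diagonalizing $M_t$ and using $\operatorname{tr}M_t\le1$ shows that
$$|\det(I+zM_t)|\le e^{|z|},\qquad\|\det(I+zM_t)(I+zM_t)^{-1}\|_{\rm op}\le e^{|z|},$$
where the second matrix is a polynomial in $z$. So $h$ is entire, and $h(0)=D$. At each $\alpha_i$ the scalar prefactor of $h_t$ is at most $e^{-\alpha_i}$, so (14) gives
$$\|h(\alpha_i)\|\le C\sqrt{\delta/\alpha_i}.\tag{15}$$

Write $K(z)-\bar K(z)=D+(K(z)-K^*)-(\bar K(z)-\bar K^*)$. Formula (6) and the comparison of norms give
$$\|h(z)\|\le e^{5|z|}\big(\|D\|+4|z|+16(1+\theta)^2|z|\big).$$
For $|z|\le2k$ and $\theta\le k$, this is at most $C_1^k(1+\|D\|)$, where $C_1\ge1$ is absolute.

**Extrapolation.** Apply Cauchy's estimate on circles of radius $k$ centred in $[0,\theta]$. Together with (12), (13) and (15), it gives
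$$\|D\|\le Ck\sqrt{\delta/\theta}+(C_1\theta/k)^k(1+\|D\|).$$
Choose $\theta=k\,\delta^{1/(2k+1)}/(2C_1)$. Then $\theta\le k$, and $\theta\ge\delta^{1/5}/C_1\ge\eta$ for $\delta\le\delta_0$. Also $(C_1\theta/k)^k=2^{-k}\delta^{k/(2k+1)}\le1/2$. Rearranging gives
$$\|D\|\le C\sqrt k\,\delta^{k/(2k+1)} .$$
Lemma 1 completes the upper bounds of Theorems 1 and 2. ∎

### B.4 Reports of the whole trajectory

Query $\alpha=1$ with flat priors. Select a normalized plant with the given cost weights that is consistent with the report, and output its gains $\bar K^*$.

Work in the coordinates $(\xi,v)$ of the true plant. Along any trajectory, the whitened noise of the selected plant is $\bar\xi=U\xi+Yv$ for fixed matrices $U$ and $Y$. By causality and our use of Cholesky factors, $U$ is lower triangular with positive diagonal. Since the costs agree, the posterior precisions $\bar\Pi$ and $\Pi$ differ by the quadratic form $|U\xi+Yv|^2-|\xi|^2$.

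Applying Lemma 3 to both plants gives
$$\|\operatorname{Cov}_q^{1/2}(\bar\Pi-\Pi)\operatorname{Cov}_q^{1/2}\|_F\le8\sqrt\delta .$$
By (4), $\Pi\preceq3I$, so $\operatorname{Cov}_q\succeq I/6$. Hence
$$\|U^\top U-I\|_F+\|U^\top Y\|_F\le C\sqrt\delta .$$
In particular, $U$ and $U^{-1}$ have operator norm at most 2, and $\|Y\|_F\le C\sqrt\delta$.

The matrix $U^\top-U^{-1}=(U^\top U-I)U^{-1}$ has Frobenius norm at most $C\sqrt\delta$. Its strictly upper triangular part is that of $U^\top$, and its diagonal entries satisfy $|U_{jj}-1/U_{jj}|\ge|U_{jj}-1|$. Therefore $\|U-I\|_F\le C\sqrt\delta$.

Substituting $\xi=U^{-1}(\bar\xi-Yv)$ into (4) gives
$$\mathcal C=v^\top\tilde Hv+2v^\top\tilde X\bar\xi+\bar\xi^\top\tilde S\bar\xi,\qquad \tilde X=(X-Y^\top U^{-\top}S)U^{-1}.$$
The preceding bounds give $\tilde H\succeq I/2$ and $\|\tilde X-X\|_F\le C\sqrt\delta$.

Every trajectory obeying $u_t=\bar K_t^*x_t$ satisfies $v=\Theta\bar\xi$, for a fixed matrix with $\Theta_{ts}=0$ when $s>t$. On the selected plant, this controller is no worse than the controller $v=0$. Thus
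$$\tfrac12\|\Theta\|_F^2+2\operatorname{tr}(\Theta^\top\tilde X)\le0 .$$
By (4), $\operatorname{tr}(\Theta^\top X)=0$, and so $\|\Theta\|_F\le4\|\tilde X-X\|_F\le C\sqrt\delta$.

On the true plant, the same controller gives $v=(I-\Theta Y)^{-1}\Theta U\xi$. By (5), its excess cost is at most $C\delta$. This is the upper bound of Theorem 3. ∎

## C Derivation of the Lower Bounds

In the plants below, the initial state is a noisy preview of a disturbance. The optimal gain depends on a rational function $f$ at zero, while an E-step at scale $\alpha$ is sensitive only to $f(\alpha)$.

### C.1 The plants

Fix integers $n,m,d\ge1$, and set
$$N=n+1,\qquad\omega=\frac1{2N(m+d)},\qquad\tau_j=1+\frac jn,\qquad\omega_j=\omega\tau_j\quad(0\le j\le n).$$
Let $a_j\in\mathbb R^m$, $b_j\in\mathbb R^d$ and $\zeta\in\mathbb R^d$ be independent standard Gaussian vectors. The parameters of a plant are unit vectors $e\in\mathbb R^m$ and $g\in\mathbb R^d$, and a vector $s\in[-1,1]^N$.

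The horizon is one, the input is $u\in\mathbb R^m$, and the cost is $\mathcal C=|u|^2+|x_1|^2$. The states are
$$x_0=\frac\zeta{\sqrt2}+\frac1{\sqrt{2N}}\sum_{j=0}^n\Big[b_j+g\Big(\big(\sqrt{1-s_j^2}-1\big)g^\top b_j+s_j\,e^\top a_j\Big)\Big],\qquad x_1=y+Bu,$$
where block $j$ of $y$ is $\sqrt{\omega_j}\,(a_j,b_j)$, and block $j$ of $Bu$ is $(u/\sqrt N,0)$.

Each bracket is standard Gaussian, so $x_0\sim\mathcal N(0,I)$ for all parameters. The pair $(x_0,y)$ is jointly Gaussian and nondegenerate. Hence $y=Ax_0+w_1$, with $w_1$ nondegenerate and independent of $x_0$, and this is a plant of Section 2.1. It is normalized, because $u=0$ costs $(m+d)\sum_j\omega_j\le1$.

The plant with $s=0$ does not depend on $e$ or $g$. We call it the *reference plant*. Define
$$f(\alpha)=\frac1{\sqrt2\,N}\sum_{j=0}^n\frac{s_j\sqrt{\omega_j}}{1+\alpha\omega_j}.\tag{16}$$

**Lemma 4.** *Every controller has excess cost at least $f(0)^2/2$ on one of the plants $(e,g,s)$ and $(e,g,-s)$.*

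*Proof.* We have $B^\top B=I$ and $\mathbb E[B^\top y\mid x_0]=f(0)\,e\,g^\top x_0$. The optimal input is therefore $u^*=-\tfrac12f(0)\,e\,g^\top x_0$, and the excess cost of $u$ is $2\mathbb E|u-u^*|^2$. Negating $s$ negates $u^*$ and preserves the law of $x_0$. The average of the two excess costs is thus at least $2\mathbb E|u^*|^2=f(0)^2/2$. ∎

### C.2 Indistinguishable reports

**Lemma 5.** *Consider a query with scale $\alpha$ and prior feedback matrix $L$. Suppose that $Lg=0$, and that $e$ is orthogonal to the mean of $u$ under the reference posterior. Then the exact marginals of the reference posterior are an $\alpha f(\alpha)^2$-accurate report for both plants $(e,g,\pm s)$.*

*Proof.* It suffices to treat $+s$. Express the posterior in the variables $(a,b,\zeta,u)$. The cost does not involve $s$, and neither does $Lx_0$, since $Lg=0$. So the posterior law of these variables is the same as for the reference plant. In particular, the laws of $x_1$ and of $(u,x_0^\perp)$ are unchanged, where $x_0^\perp$ is the component of $x_0$ orthogonal to $g$.

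The posterior density factorizes in such a way that, given $(u,x_0^\perp)$, the following variables are independent:
$$g^\top\zeta\sim\mathcal N(0,1),\qquad g^\top b_j\sim\mathcal N\Big(0,\frac1{1+\alpha\omega_j}\Big),$$
$$e^\top a_j\sim\mathcal N\Big(-\frac{\alpha\sqrt{\omega_j}\;e^\top u}{\sqrt N(1+\alpha\omega_j)},\ \frac1{1+\alpha\omega_j}\Big).$$
It follows that
$$g^\top x_0\mid(u,x_0^\perp)\ \sim\ \mathcal N\Big(-\alpha f(\alpha)\,e^\top u,\ \ \frac12+\frac1{2N}\sum_j\frac1{1+\alpha\omega_j}\Big).$$
The variance does not depend on $s$.

Let $p$ be the posterior of plant $(e,g,s)$. Let $q$ be the law obtained from $p$ by replacing $x_0$ with $x_0+\alpha f(\alpha)(e^\top u)\,g$. This cancels the conditional mean above, so both marginals of $q$ equal those of the reference posterior.

Given $(x_1,u,x_0^\perp)$, the variables $a$ and $b$ are determined, and $g^\top x_0$ has variance $1/2$ under $p$. Therefore
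$$D_{\rm KL}(q\,\|\,p)=\alpha^2f(\alpha)^2\,\mathbb E_p(e^\top u)^2 .$$
The mean of $e^\top u$ is zero by assumption. Its variance is at most $1/\alpha$, because the posterior precision dominates the form $\alpha|u|^2$. ∎

### C.3 A function that is small at every queried scale

**Lemma 6.** *Let $\alpha_1,\dots,\alpha_k>0$ be arbitrary, and let $\exp(7)\,\delta^{1/(2n+1)}\le\theta\le1$. Suppose that $n=k$ or $\theta=1$. Then some $s\in[-1,1]^N$ satisfies*
$$\alpha_if(\alpha_i)^2\le\delta\quad(1\le i\le k),\qquad\frac{f(0)^2}2\ge\frac{n\delta}{4(m+d)\theta}.$$

*Proof.* Put $z_i=\omega\alpha_i/(1+\omega\alpha_i)\in(0,1)$, in increasing order. In this proof $\mathrm e$ denotes Euler's number.

**A polynomial.** We first construct $P(z)=\prod_{i=1}^n(1-z/\sigma_i)$ such that
$$z_iP(z_i)^2\le\frac{\theta}{4n^2}\quad(i\le k),\qquad\frac{4\theta i^2}{9n^2}\le\sigma_i\le1\quad(i\le n).\tag{17}$$

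For $1\le j\le n$, let $\theta_j=\theta j^2/n^2$. By (11), on $[0,\theta_j]$ we have
$$z\,\mathcal D_j(z/\theta_j)^2\le\frac{\theta_j}{(2j+1)^2}\le\frac\theta{4n^2}.$$
The zeros of $\mathcal D_j(z/\theta_j)$ are $\theta_j\sin^2(i\pi/(2j+1))$ for $1\le i\le j$. They satisfy the bounds on $\sigma_i$ in (17), because $\sin(i\pi/(2j+1))\ge2i/(3j)$.

If $\theta=1$, take $P=\mathcal D_n$. Otherwise $n=k$. Let $j$ be the largest index with $z_j\le\theta_j$, and take
$$P(z)=\mathcal D_j(z/\theta_j)\prod_{i>j}(1-z/z_i).$$
If there is no such index, set $j=0$ and omit the first factor. This polynomial vanishes at $z_i$ for $i>j$, and those zeros satisfy $\theta_i<z_i<1$. At $z_i$ with $i\le j$, every factor in the product lies in $[0,1]$. So (17) holds in both cases.

**A rational function.** Let $\beta=2nN\sqrt{\delta/\theta}$, and define
$$F(x)=\beta\,\frac{(1+x)^nP\big(x/(1+x)\big)}{\prod_{j=0}^n(1+\tau_jx)}=\beta\,\frac{\prod_{i=1}^n(1+x-x/\sigma_i)}{\prod_{j=0}^n(1+\tau_jx)}=\sum_{j=0}^n\frac{\gamma_j}{1+\tau_jx}.$$
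The partial fraction expansion exists because the $\tau_j$ are distinct and the numerator has degree at most $n$.

At $x=-1/\tau_j\in[-1,0]$, the $i$th factor of the numerator lies in $[1,1/\sigma_i]$. Using (17) and $n!\ge(n/\mathrm e)^n$,
$$\prod_i\sigma_i\ge\Big(\frac{4\theta}{9\mathrm e^2}\Big)^n,\qquad\prod_{i\ne j}\Big|1-\frac{\tau_i}{\tau_j}\Big|\ge\frac{j!\,(n-j)!}{(2n)^n}\ge(4\mathrm e)^{-n}.$$
Since $2nN\le4^n$ and $36\mathrm e^3<\mathrm e^7$, the assumption on $\theta$ gives
$$|\gamma_j|\le\beta\,(9\mathrm e^3/\theta)^n\le\mathrm e^{7n}\sqrt\delta\;\theta^{-n-1/2}\le1 .$$

**The parameters.** Set $s_j=\gamma_j/\sqrt{\tau_j}\in[-1,1]$. By (16), $f(\alpha)=\sqrt\omega\,F(\omega\alpha)/(\sqrt2N)$. For $x>0$ and $z=x/(1+x)$, we have $|F(x)|\le\beta|P(z)|/(1+x)$, and so $xF(x)^2\le\beta^2zP(z)^2$. By (17),
$$\alpha_if(\alpha_i)^2\le\frac{\beta^2}{2N^2}\cdot\frac\theta{4n^2}=\frac\delta2 .$$
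Finally, $F(0)=\beta$ and $N\le2n$ give
$$\frac{f(0)^2}{2}=\frac{\omega n^2\delta}{\theta}\ge\frac{n\delta}{4(m+d)\theta}.\qquad∎$$

### C.4 Completing Theorems 1 and 2

Put $\mathsf L=\log(1/\delta)$, which we may assume is at least 42. Choose $n$ and $\theta$ as follows.

- If $7(2k+1)\le\mathsf L$, take $n=k$ and $\theta=\exp(7)\,\delta^{1/(2k+1)}$. Then $n\delta/\theta=\exp(-7)\,r(k,\delta)$.
- Otherwise take $n=\lfloor(\mathsf L/7-1)/2\rfloor\ge\mathsf L/28$ and $\theta=1$. Here $2\ell+1>\mathsf L/7$, so $r(k,\delta)\le2\exp(7)\,\mathsf L\delta$.

In both cases Lemma 6 applies, $n\le\ell$, and $n\delta/\theta\ge c\,r(k,\delta)$.

For centred priors, take $m=d=1$. For general priors, take $m=k+1$ and $d=km+1$, so that $m+d\le5k^2$. The state $x_1$ has dimension $N(m+d)$, which gives the dimensions stated in the theorems.

Run the algorithm with the exact reports of the reference plant. This fixes its $k$ queries and its output. Next choose $e$ and $g$ to satisfy the hypotheses of Lemma 5 for every query.

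- For centred priors, take $e=g=1$. All feedback matrices and posterior means vanish.
- For general priors, take $e$ orthogonal to the $k$ posterior means of $u$, and $g$ in the common kernel of the $k$ feedback matrices. These vectors exist because $m>k$ and $d>km$.

Finally, choose $s$ by Lemma 6 for the queried scales. By Lemma 5, all $k$ reports are $\delta$-accurate for both plants $(e,g,\pm s)$. Given these reports, the algorithm makes the same queries and returns the same controller on both. By Lemmas 4 and 6, its excess cost on one of them is at least
$$\frac{n\delta}{4(m+d)\theta}\ \ge\ \frac{c\,r(k,\delta)}{m+d}.$$
This proves both lower bounds. ∎

### C.5 Completing Theorem 3

Take $n=m=d=1$, $e=g=1$ and $s_0=s_1=\sqrt\delta$. Answer every centred query with the whole reference posterior.

The posterior law of $(a,b,u)$ does not depend on $s$. Under it, $(a,b)$ has mean zero and covariance at most $I$, because the precision dominates the form $|a|^2+|b|^2$. Given $(a,b,u)$, the state $x_0$ has variance $1/2$. Its conditional mean on plant $\pm s$ differs from the reference value by
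$$\frac12\sum_{j=0}^1\big((\sqrt{1-\delta}-1)\,b_j\pm\sqrt\delta\,a_j\big).$$
The divergence from the reference posterior to either posterior is the mean square of this difference. It is at most $(\delta^2+\delta)/2\le\delta$, so every report is valid for both plants.

Here $\omega=1/8$, so (16) gives $f(0)\ge\sqrt\delta/4$. By Lemma 4, the excess cost on one of the two plants is at least $\delta/32$. ∎
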